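# Low-Noise Secrecy Capacity of MIMOME Gaussian Channels with GMM Signals and an Unknown Static Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multiple-input multiple-output multiple-eavesdropper (MIMOME) channel on which Alice, with $n$ antennas, sends a confidential message to Bob, with $m_b$ antennas. The channel to Eve, who has $m_e<m_b$ antennas, is static and known to Alice only in distribution. Renna, Laurenti and Tomasin showed that Gaussian mixture model (GMM) signals with a fixed number $K$ of symbols have low-noise secrecy capacity $\log K$. We determine how far $K$ can grow as the noise variance $\sigma^2$ vanishes. In one channel use, the rate $\log K-o(1)$ is attainable uniformly over all channels to Eve if and only if $K\sigma^{m_b-m_e}\to0$. With block coding, we find the secrecy capacity up to $o(1)$, for every full-rank main channel, when $m_e=1$ or $m_e=m_b-1$. For the other values of $m_e$ we find it asymptotically within $0.21+\frac18\log_2\min\{m_e,m_b-m_e\}$ bits. The converses hold for all encoders.

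## I. Introduction

The secrecy capacity of the wiretap channel goes back to Wyner [1] and to Csiszár and Körner [2]. The Gaussian MIMOME case is solved when Alice knows both channels [3]. Less is known when Eve's channel is unknown.

He and Yener [4] limit only the number of Eve's antennas. Working with complex signals, they use white artificial noise to achieve $m_b-m_e$ secure degrees of freedom against static and time-varying eavesdroppers. This prelog is optimal, but their bounds leave the constant term open. Schaefer and Loyka [5] find the compound secrecy capacity when Eve's gain is bounded, also under a rank constraint if Eve's rank may be as large as Bob's. Khisti [6] treats finitely many possible eavesdroppers by interference alignment.

Our starting point is the work of Renna, Laurenti and Tomasin [7]. Building on [8], they let the message select one of $K$ Gaussian distributions, from which the channel input is drawn. Their main theorem states that, for fixed $K$ and $m_e<m_b<n$, the secrecy capacity tends to $\log K$ as $\sigma^2\to0$. The leakage vanishes for almost every channel to Eve.

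In this paper the alphabet grows as the noise decreases. The contributions are as follows:

1. we find the exact range of $K$ in which one channel use gives the rate $\log K-o(1)$, both for almost every eavesdropper and uniformly over all eavesdroppers (Theorem 1);
2. we prove a low-noise converse for arbitrary block codes, using a projection estimate that is uniform in the block length;
3. we construct GMM signals with space-time covariances that meet this converse for $m_e\in\{1,m_b-1\}$ and come within an explicit gap otherwise (Theorem 2).

The case $m_e=m_b-1$ is the strongest eavesdropper admitted in [7]. To our knowledge, the constant term for a static unknown eavesdropper had not been determined for any $1\le m_e<m_b$.

Section II sets up the model. Section III contains the results and proofs, Section IV evaluates the constants, and Section V concludes.

Logarithms are in base 2, and $\ln$ is the natural logarithm. The symbols $H$, $h$ and $I$ denote entropy, differential entropy and mutual information, and $\|\cdot\|$ is the operator norm. For a matrix $\mathbf A$, $\mathbf A_i$ is its $i$th row and $\mathbf A_S$ collects the rows in $S$. Symbols $\mathbf W$ and $\mathbf w$, with any decoration, denote independent arrays of i.i.d. standard Gaussians.

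## II. System Model

Write $m=m_b$, $k=m_e$, $d=m-k$ and $\rho=P/\sigma^2$, and assume $m\le n$ and $1\le k<n$. Signals are real, as in [7]. Over $N$ channel uses Alice sends $\mathbf X\in\mathbb R^{n\times N}$ with $\mathbb E\|\mathbf X\|_F^2\le NP$. Bob and Eve observe

$$\mathbf Y=\mathbf\Phi_b\mathbf X+\sigma\mathbf W_b,\qquad \mathbf Z=\mathbf\Phi_e\mathbf X+\sigma\mathbf W_e .\tag{1}$$

We use lowercase letters when $N=1$.

The matrix $\mathbf\Phi_b\in\mathbb R^{m\times n}$ has rank $m$ and is public. After a rotation at Bob,
$$\mathbf\Phi_b=\operatorname{diag}(\sqrt{g_1},\dots,\sqrt{g_m})\,\mathbf F^T,$$
where $g_i>0$ and $\mathbf F$ has orthonormal columns.

The matrix $\mathbf\Phi_e\in\mathbb R^{k\times n}$ is drawn once from an everywhere positive density, for example with i.i.d. Gaussian entries. Only Eve knows it. Information quantities involving $\mathbf Z$ refer to a given realization of $\mathbf\Phi_e$.

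### A. Transmission Technique

The message $c$ is uniform on $\{1,\dots,K\}$. A *GMM generator* is a public list of $KL$ Gaussian distributions on $\mathbb R^{n\times N}$, called classes. Alice draws $\ell$ uniformly from $\{1,\dots,L\}$ and sends a sample of class $(c,\ell)$.

The scheme of [7] is the case $N=L=1$. Taking $L>1$ adds random binning, possibly within a single channel use.

### B. Problem Statement

For $N=1$, put $R(\mathbf\Phi_e)=I(c;\mathbf y)-I(c;\mathbf z)$, so that

$$\log K-R(\mathbf\Phi_e)=H(c|\mathbf y)+I(c;\mathbf z).\tag{2}$$

The secrecy capacity considered in [7] lies between $R(\mathbf\Phi_e)$ and $\log K$. Our first question is for which $K=K(\sigma)$ the quantity (2) can vanish.

The second question is how large $\frac1N\log K$ can be. Let $C_s(\sigma)$ be the supremum of rates $R$ for which there are codes with $N\to\infty$ such that:

- $\log K\ge NR$;
- Bob's error probability vanishes;
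- $I(c;\mathbf Z)/N\to0$ for almost every $\mathbf\Phi_e$.

Any stochastic encoder is allowed. Our codes will be GMM generators and will meet the stronger requirement

$$\sup_{\mathbf\Phi_e} I(c;\mathbf\Phi_e\mathbf X)\to0.\tag{3}$$

Our bounds therefore also apply to strong secrecy against every noiseless static eavesdropper with $k$ antennas.

## III. Low-Noise Regime

Except in Theorem 1(a), we assume $k<m$.

### A. Random generators

Fix $\mathbf Q=\operatorname{diag}(q_1,\dots,q_m)$ with $q_i>0$, and let Alice send
$$\mathbf X=\sigma\mathbf F\operatorname{diag}\big(\sqrt{q_i/g_i}\big)\mathbf U,\qquad \mathbf U\in\mathbb R^{m\times N}.$$
After scaling, Bob sees $\mathbf Q^{1/2}\mathbf U+\mathbf W$. For every $\mathbf\Phi_e$, the matrix $\mathbf\Phi_e\mathbf X$ is a function of $\mathbf V^T\mathbf U$ for some $\mathbf V\in\mathbb R^{m\times k}$ with orthonormal columns. Below, $\mathbf V$ ranges over these matrices.

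Split the block into $M$ segments of length $T$. Identify $\mathbb R^{m\times T}$ with $\mathbb R^m\otimes\mathbb R^T$, and write $\bar{\mathbf A}=\mathbf A\otimes\mathbf I_T$.

A random class is drawn as follows. Independently on each segment, draw a covariance $\mathbf\Sigma$ from a given law satisfying $\lambda\mathbf I\preceq\mathbf\Sigma\preceq\mathbf I$, where $\lambda>0$. Then draw a mean from $\mathcal N(\mathbf 0,\mathbf I-\mathbf\Sigma)$. Averaged over the class, $\mathbf U$ is standard Gaussian, so the expected power is $\sigma^2\sum_i q_i/g_i$.

Let $\imath_b$ and $\imath_{\mathbf V}$ be the information densities between the class and, respectively, $\mathbf Y$ and $\mathbf V^T\mathbf U$. They are sums of $M$ i.i.d. terms of the form

$$\frac12\log\frac{\det(\mathbf I+\bar{\mathbf Q})}{\det(\mathbf I+\bar{\mathbf Q}\mathbf\Sigma)}+\frac{\log e}{2}\big(|\xi|^2-|\xi'|^2\big),\tag{4}$$

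$$-\frac12\log\det(\bar{\mathbf V}^T\mathbf\Sigma\bar{\mathbf V})+\frac{\log e}{2}\big(|\zeta|^2-|\zeta'|^2\big).\tag{5}$$

Here each of $\xi,\xi'\in\mathbb R^{mT}$ and $\zeta,\zeta'\in\mathbb R^{kT}$ is marginally standard Gaussian.

The first lemma combines the usual soft-covering bound [9] with a quantization of Eve's channel, as in [4].

**Lemma 1.** *If the $KL$ classes are drawn independently, then*

$$\begin{aligned}\mathbb E\Big[H(c|\mathbf Y)+\sup_{\mathbf V}I(c;\mathbf V^T\mathbf U)\Big]\le{}&\mathbb E\log(1+KL\,2^{-\imath_b})+\sup_{\mathbf V}\mathbb E\log(1+2^{\imath_{\mathbf V}}/L)\\&+C_m\frac{\log^{3/2}(2KLN/\lambda)}{\sqrt{KL}},\end{aligned}\tag{6}$$

*where $C_m$ depends only on $m$.*

*Proof.* Let $a$ be the transmitted class, and let $\bar p$ denote an output density averaged over the law of a class. We have
$$H(c|\mathbf Y)\le H(c,\ell|\mathbf Y)=\mathbb E\log\Big(1+\sum_{a'}\frac{p(\mathbf Y|a')}{p(\mathbf Y|a)}\Big),$$
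where the sum runs over the other $KL-1$ classes. Jensen's inequality over those classes replaces each $p(\mathbf Y|a')$ by $\bar p(\mathbf Y)$. This gives the first term of (6).

For fixed $\mathbf V$ and $\mathbf Z'=\mathbf V^T\mathbf U$, we have $I(c;\mathbf Z')\le\mathbb E\log[p(\mathbf Z'|c)/\bar p(\mathbf Z')]$. Jensen's inequality over the other $L-1$ classes of message $c$ gives
$$\mathbb E\, I(c;\mathbf Z')\le\mathbb E\log(1+2^{\imath_{\mathbf V}}/L).$$

It remains to exchange expectation and supremum. Two laws of $(c,\mathbf Z')$ at total variation distance $\epsilon$ share a component of weight $1-\epsilon$. If $H_0$ is the conditional entropy of $c$ under that component, both conditional entropies lie between $(1-\epsilon)H_0$ and $(1-\epsilon)H_0+\epsilon\log K+h_2(\epsilon)$, where $h_2$ is the binary entropy. So they differ by at most
$$\omega(\epsilon)=\epsilon\log(eK/\epsilon).$$
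This function is increasing and concave on $[0,1]$.

Take an $r$-net of the matrices $\mathbf V$ in operator norm, with $\nu\le(3/r)^{mk}$ points. Changing one class changes each $I(c;\mathbf V^T\mathbf U)$ by at most $\omega(1/KL)$. By the bounded differences inequality [10], the expected maximum over the net exceeds the maximal expectation by at most $\omega(1/KL)\sqrt{KL\ln\nu/2}$.

Two Gaussians with covariances at least $\lambda\mathbf I$ are within total variation
$$\frac{|\Delta\boldsymbol\mu|}{2\sqrt\lambda}+\frac{\|\Delta\mathbf\Sigma\|_F}{2\lambda}.$$
To see this, interpolate the parameters linearly and bound the $L^1$ norm of the derivative of the density by the square root of the Fisher information.

Hence moving $\mathbf V$ by at most $r$ moves the output law of a class with mean $\boldsymbol\mu$ by at most $r(|\boldsymbol\mu|+\sqrt{kN})/\lambda$. Since $\mathbb E|\boldsymbol\mu|\le\sqrt{mN}$, the choice $r=\lambda/(2KL\sqrt{mN})$ makes the expectation of this bound at most $1/KL$. By concavity, passing from the net to all $\mathbf V$ costs at most $\omega(1/KL)$. The two corrections are bounded by the last term of (6). ∎

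### B. One channel use

**Theorem 1.** *Let $N=1$, $K=K(\sigma)$, $D=\min\{m,n-k\}$, and let $\sigma\to0$.*

*(a) There are encoders with $\log K-R(\mathbf\Phi_e)\to0$ for almost every $\mathbf\Phi_e$ if and only if $K\sigma^D\to0$. GMM generators with $L=1$ suffice.*

*(b) For $k<m$, there are encoders with $\sup_{\mathbf\Phi_e}[\log K-R(\mathbf\Phi_e)]\to0$ if and only if $K\sigma^d\to0$. GMM generators suffice, even against a noiseless Eve.*

*Proof.* **Converse.** Suppose (2) vanishes for one $\mathbf\Phi_e$ whose $k$ singular values are all at least $\|\mathbf\Phi_b\|$. Let $m-j$ be the dimension of the intersection of the row spaces of $\mathbf\Phi_b$ and $\mathbf\Phi_e$. In (a), such a matrix exists with the generic value $j=D$. In (b), we can choose one with $j=d$. It therefore suffices to prove $K\sigma^j\to0$.

Rotate Bob's output into $(\mathbf y',\mathbf y'')$, where
$$\mathbf y'=\mathbf B\mathbf\Phi_e\mathbf x+\sigma\mathbf w',\quad\|\mathbf B\|\le1,\qquad \mathbf y''=\mathbf\Phi''\mathbf x+\sigma\mathbf w''\in\mathbb R^j.$$
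Then $\mathbf y'$ is a degraded version of $\mathbf z$, so $I(c;\mathbf y')\to0$. Also, the error probability of the maximum a posteriori decoder $\hat c$ is at most $H(c|\mathbf y)\to0$.

By the power constraint there is a fixed $r$ with $\Pr(|\mathbf\Phi''\mathbf x|>r/2)\le1/4$. Let $v(c,\mathbf y')$ be the volume of $\{\mathbf t:|\mathbf t|\le r,\ \hat c(\mathbf y',\mathbf t)=c\}$. These volumes sum over $c$ to at most $(2r)^j$. By Markov's inequality under the product of the marginals of $(c,\mathbf y')$, followed by Pinsker's inequality, the event
$$v(c,\mathbf y')\le4(2r)^j/K,\qquad|\mathbf\Phi''\mathbf x|\le r/2$$
has probability at least $1/2-o(1)$. This event is independent of $\mathbf w''$.

Suppose $K\sigma^j\ge\kappa>0$ along a subsequence. Choose a constant $b$ such that a ball of radius $b\sigma$ in $\mathbb R^j$ has volume $8(2r)^j\sigma^j/\kappa$. On the event above, for small $\sigma$, at least half of this ball centered at $\mathbf\Phi''\mathbf x$ is decoded incorrectly. The conditional density of $\mathbf y''$ on the ball is at least $(2\pi\sigma^2)^{-j/2}e^{-b^2/2}$. So the error probability stays bounded away from zero, a contradiction.

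**Achievability of (a).** We use artificial noise in the manner of Goel and Negi [11]. Let $\mathbf F_D$ consist of the first $D$ columns of $\mathbf F$, and put $\alpha=(K\sigma^D)^{-1/(2D)}\to\infty$. Choose distinct $\mathbf t_c\in\mathbb Z^D$ with $|\mathbf t_c|\le\sqrt D K^{1/D}$. Class $c$ has mean and covariance
$$\boldsymbol\mu_c=\sigma\alpha\mathbf F_D\mathbf t_c,\qquad\mathbf\Sigma=\frac P{2n}(\mathbf I-\mathbf F_D\mathbf F_D^T).$$
Then $\max_c|\boldsymbol\mu_c|\le\sqrt D/\alpha\to0$, so the power constraint holds for small $\sigma$.

Bob rounds $y_i/(\sigma\alpha\sqrt{g_i})$ for $i\le D$. He obtains $\mathbf t_c$ plus an integer error vector with second moment $O(\alpha^{-2})$. The entropy of that vector vanishes, so $H(c|\mathbf y)\to0$.

Since $n-D\ge k$, the matrix $\mathbf\Phi_e\mathbf\Sigma\mathbf\Phi_e^T$ is nonsingular for almost every $\mathbf\Phi_e$. For such $\mathbf\Phi_e$, $I(c;\mathbf z)=O(\max_c|\boldsymbol\mu_c|^2)\to0$.

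**Achievability of (b).** Let $\kappa=K\rho^{-d/2}\to0$. Apply Lemma 1 with
$$M=T=1,\quad\lambda=1/\rho,\quad\mathbf\Sigma=\lambda\mathbf I,\quad q_i=\frac{g_i\rho}{2m},\quad L=\lceil\rho^{k/2}\kappa^{-1/2}\rceil.$$
For large $\rho$ we have $\sqrt\rho\le KL\le2\sqrt\kappa\,\rho^{m/2}$. By (4) and (5),
$$KL\,2^{-\imath_b}\le C\sqrt\kappa\,e^{|\xi'|^2/2},\qquad 2^{\imath_{\mathbf V}}/L\le\sqrt\kappa\,e^{|\zeta|^2/2},$$
with $C$ independent of $\rho$. The first two terms of (6) vanish by dominated convergence, and the third vanishes by the bounds on $KL$.

The expected power is $P/2$, so the generator meets the power constraint with probability at least $1/2$. Some admissible generator therefore has the required property. ∎

The main theorem of [7] is the case of (a) with constant $K$ and $k<m<n$.

### C. Space-time covariances

Let $e_k(\mathbf q)=\sum_{|S|=k}\prod_{i\in S}q_i$, and define

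$$f(\mathbf q)=\frac{q_1\cdots q_m}{e_k(\mathbf q)}=\frac1{e_d(1/q_1,\dots,1/q_m)},\qquad\Gamma=\max_{\mathbf q\ge0,\ \sum_i q_i/g_i\le1}f(\mathbf q).\tag{7}$$

The function $f$ is increasing and homogeneous of degree $d$. It extends continuously by zero to the boundary of the orthant.

Put $\delta=0$ if $k\in\{1,m-1\}$. Otherwise, with $\psi$ the digamma function, put

$$\delta=\frac{\log e}2\,(b_k+b_d-b_m),\qquad b_s=\sum_{j=1}^s\big[\ln(2j)-\psi(2j)\big].\tag{8}$$

The standard bounds $0<\ln x-\psi(x)<\frac1{2x}+\frac1{12x^2}$ show that $b_s$ is increasing and that $b_s\le\frac14(1+\ln s)+\frac{\pi^2}{288}$. Hence
$$\delta<0.21+\tfrac18\log\min\{k,d\}.$$

Because $\mathbf\Phi_e$ is static, Alice can put her noise on a space-time subspace that no eavesdropper can avoid. For $k\in\{1,m-1\}$ we use Hurwitz–Radon matrices, which underlie orthogonal space-time codes [12]. Such codes have been combined with artificial noise before, for example in [13].

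**Lemma 2.** *There are an integer $T$ and a possibly random $\mathbf E\in\mathbb R^{mT\times kT}$ with orthonormal columns such that, for all $\mathbf V$ and all positive diagonal $\mathbf Q$,*

$$\frac1{2T}\,\mathbb E\log\frac{\det(\bar{\mathbf V}^T\mathbf E\mathbf E^T\bar{\mathbf V})}{\det(\mathbf E^T\bar{\mathbf Q}\mathbf E)}\ge-\frac12\log e_k(\mathbf q)-\delta.\tag{9}$$

*Proof.* For the first two cases, let $T=2^m$ and
$$\boldsymbol\gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathbf I_2^{\otimes(m-i)},\qquad i=1,\dots,m.$$
These matrices are symmetric, square to $\mathbf I$, and anticommute. Stack the $\boldsymbol\gamma_i/\sqrt m$ to form $\mathbf E_0\in\mathbb R^{mT\times T}$. For every symmetric $\mathbf A$,

$$\mathbf E_0^T\bar{\mathbf A}\mathbf E_0=\frac{\operatorname{tr}\mathbf A}m\,\mathbf I_T.\tag{10}$$

*Case $k=1$.* Take $\mathbf E=\mathbf E_0$. The matrix $\bar{\mathbf V}^T\mathbf E$ is square, so by (10) the two determinants in (9) are $m^{-T}$ and $(e_1(\mathbf q)/m)^T$.

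*Case $k=m-1$.* Choose $\mathbf E$ so that $[\mathbf E\ \mathbf E_0]$ is orthogonal. The numerator is
$$\det(\mathbf I-\mathbf E_0^T\bar{\mathbf V}\bar{\mathbf V}^T\mathbf E_0)=m^{-T}.$$
By Jacobi's identity for complementary minors, the denominator is
$$\det\bar{\mathbf Q}\cdot\det(\mathbf E_0^T\bar{\mathbf Q}^{-1}\mathbf E_0)=(e_{m-1}(\mathbf q)/m)^T.$$

*Other $k$.* Take $T=4$ and represent each quaternion by its real $4\times4$ left-multiplication matrix. For a positive quaternion Hermitian matrix, let $\operatorname{Det}$ be the fourth root of the determinant of its real representation.

Consider an $r\times k$ quaternion matrix $\mathbf G$, with $r\ge k$ and i.i.d. $\mathcal N(0,1/2)$ real components. By Gram–Schmidt, $\operatorname{Det}(\mathbf G^*\mathbf G)$ is a product of unit-scale Gamma variables with shapes $2(r-k+j)$, for $j=1,\dots,k$.

Take $r=m$ and $\mathbf E=\mathbf G(\mathbf G^*\mathbf G)^{-1/2}$. The matrix $\mathbf V^T\mathbf G$ is of the same type with $r=k$. Therefore

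$$\begin{aligned}\mathbb E\ln\operatorname{Det}(\mathbf V^T\mathbf E\mathbf E^*\mathbf V)&=\sum_{j=1}^k\big[\psi(2j)-\psi(2d+2j)\big]\\&=-\ln\binom mk-(b_k+b_d-b_m).\end{aligned}\tag{11}$$

Increasing $q_i$ by $t$ multiplies $\operatorname{Det}(\mathbf E^*\mathbf Q\mathbf E)$ by $1+t\,\mathbf E_i(\mathbf E^*\mathbf Q\mathbf E)^{-1}\mathbf E_i^*$. This quaternion is self-conjugate, hence real. So $\operatorname{Det}(\mathbf E^*\mathbf Q\mathbf E)$ is affine in each $q_i$. It is also homogeneous of degree $k$.

Its expectation is symmetric in $\mathbf q$ and equals 1 at $\mathbf Q=\mathbf I$. That expectation must then be $e_k(\mathbf q)/\binom mk$. Jensen's inequality and (11) give (9). ∎

### D. Tools for the converse

We first pass from almost every eavesdropper to every eavesdropper.

**Lemma 3.** *Fix $\sigma$. If a sequence of codes satisfies $I(c;\mathbf\Phi\mathbf X+\sigma\mathbf W)=o(N)$ for almost every $\mathbf\Phi\in\mathbb R^{k\times n}$, then it does so for every $\mathbf\Phi$.*

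*Proof.* The observation can be realized as the sum of $\mathbf\Phi'\mathbf X+\sigma\mathbf W'/\sqrt2$ and $(\mathbf\Phi-\mathbf\Phi')\mathbf X+\sigma\mathbf W''/\sqrt2$. By the chain rule, data processing and the Gaussian capacity bound, its information about $c$ is at most
$$I(c;\sqrt2\,\mathbf\Phi'\mathbf X+\sigma\mathbf W')+\frac{Nk}2\log\big(1+2\rho\|\mathbf\Phi-\mathbf\Phi'\|^2\big).$$
The first term is $o(N)$ for a dense set of $\mathbf\Phi'$. Divide by $N$, let $N\to\infty$, and then let $\mathbf\Phi'\to\mathbf\Phi$. ∎

The next lemma iterates the conditional entropy power inequality [14]. That inequality states that, if $\mathbf b\in\mathbb R^N$ and $\mathbf w$ is independent of $(\mathbf b,\Theta)$, then
$$2^{2h(\mathbf b+\sqrt t\,\mathbf w|\Theta)/N}\ge2^{2h(\mathbf b|\Theta)/N}+2\pi et.$$
In our applications every variable has finite second moment and an independent Gaussian component, so all entropies are finite.

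**Lemma 4.** *Let $\mathbf Y=\mathbf B+\sqrt t\,\mathbf W\in\mathbb R^{m\times N}$, with $\mathbf W$ independent of $(c,\mathbf B)$. For any positive probabilities $\pi_S$ on the $k$-subsets of $\{1,\dots,m\}$,*

$$h(\mathbf Y|c)\ge\sum_S\pi_S\Big[h(\mathbf B_S|c)+\frac N2\log\frac{(2\pi et)^d}{\pi_S}\Big].\tag{12}$$

*Proof.* For disjoint $S,J$ put $\mathcal P(S,J)=2^{2h(\mathbf B_S,\mathbf Y_J|c)/N}$. For $i\in J$, apply the entropy power inequality to row $i$, given $(c,\mathbf B_S,\mathbf Y_{J\setminus i})$. With the chain rule this gives
$$\mathcal P(S,J)\ge\mathcal P(S\cup i,J\setminus i)+2\pi et\,\mathcal P(S,J\setminus i).$$
Iterate over all $m$ rows and keep only the terms with $|S|=k$:
$$2^{2h(\mathbf Y|c)/N}\ge(2\pi et)^d\sum_{|S|=k}2^{2h(\mathbf B_S|c)/N}.$$
Concavity of the logarithm gives (12). ∎

To use Lemma 4 we need $h(\mathbf B_S)$ to be close to $h(\mathbf Y_S)$. This can fail in a fixed basis, for example for lattice inputs. We show that it holds in most bases, uniformly in $N$. The statement is in the spirit of Marstrand's projection theorem, and the summation of entropy increments over scales is familiar from [15].

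For $\tilde{\mathbf X}\in\mathbb R^{m\times N}$ and $0<\eta<1/2$, split unit noise into three parts:

$$\mathbf A=\tilde{\mathbf X}+\sqrt\eta\,\mathbf W',\qquad\mathbf B=\mathbf A+\sqrt\eta\,\mathbf W'',\qquad\mathbf Y=\mathbf B+\sqrt{1-2\eta}\,\mathbf W.\tag{13}$$

For an orthogonal $m\times m$ matrix $\mathbf O$, put
$$\Delta_S(\mathbf O)=h((\mathbf{OY})_S)-h((\mathbf{OB})_S)\ge0.$$

**Lemma 5.** *Let $\beta\ge1$ and $\rho\ge1/\eta$. Suppose that*

$$\mathbb E\|\tilde{\mathbf X}\|_F^2\le\beta N\rho,\qquad h(\mathbf Y)\ge N\Big(\frac m2\log\rho-\beta\Big).\tag{14}$$

*If $\mathbf O$ is Haar distributed and $|S|=k$, then*
$$\mathbb E\,\Delta_S(\mathbf O)\le\frac{CN}{\log\rho},$$
*where $C$ depends only on $m$, $\beta$ and $\eta$.*

*Proof.* Fix $\mathbf O$ and rotate all the matrices in (13) by it. Then $\Delta_S=I(\mathbf W_S;\mathbf Y_S)$. Choose $j\notin S$.

Apply the chain rule over the rows $\mathbf W_i$, $i\in S$. In term $i$, reveal the other rows of $\mathbf W$ and $\mathbf W''$, and all rows of $\mathbf A$ except $i$ and $j$. The revealed variables are independent of $\mathbf W_i$ and determine $\mathbf Y_{S\setminus i}$. Thus
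$$\Delta_S\le\sum_{i\in S}I\big(\mathbf W_i;\mathbf Y_i\,\big|\,\mathbf A_{\{i,j\}^c}\big).$$

Haar measure is invariant under row permutations. Hence $\mathbb E\Delta_S\le k\,\mathbb EJ(\mathbf O)$, where $\mathbf a_1,\dots,\mathbf a_m$ are the rows of the rotated matrix $\mathbf A$ and
$$J(\mathbf O)=I\big(\mathbf w;\ \mathbf a_1+\sqrt\eta\,\mathbf w''+\sqrt{1-2\eta}\,\mathbf w\ \big|\ \mathbf a_3,\dots,\mathbf a_m\big).$$

Define the nondecreasing function
$$\varphi(t)=h(\mathbf a_2+\sqrt t\,\mathbf w\mid\mathbf a_1,\mathbf a_3,\dots,\mathbf a_m).$$
Let $\mathbf R_\theta$ rotate the first two coordinates, replacing $\mathbf a_1$ by $\mathbf a_1\cos\theta+\mathbf a_2\sin\theta$. Since $\mathbf w$ is independent of the rows $\mathbf a_i$, conditioning also on $\mathbf a_1$ can only increase the mutual information. So
$$J(\mathbf R_\theta\mathbf O)\le\varphi\Big(\frac{1-\eta}{\sin^2\theta}\Big)-\varphi\Big(\frac\eta{\sin^2\theta}\Big).$$

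Take $\sin^2\theta_s=\eta^s$ for $s=1,\dots,s_0$, where $s_0=\lfloor\log\rho/\log(1/\eta)\rfloor$. The $s$th bound is at most $\varphi(\eta^{-s})-\varphi(\eta^{1-s})$, so the sum telescopes:

$$\sum_{s=1}^{s_0}J(\mathbf R_{\theta_s}\mathbf O)\le\varphi(\rho)-\varphi(0).\tag{15}$$

We have $\varphi(0)=h(\mathbf A)-h(\mathbf a_1,\mathbf a_3,\dots,\mathbf a_m)$. The Gaussian maximum entropy bound therefore gives
$$\varphi(\rho)-\varphi(0)\le\frac{mN}2\log\big(2\pi e(\beta+2)\rho\big)-h(\mathbf A).$$
Moreover,
$$h(\mathbf Y)-h(\mathbf A)=I(\mathbf Y-\mathbf A;\mathbf Y)\le I(\mathbf Y-\mathbf A;\mathbf Y|\tilde{\mathbf X})=\frac{mN}2\log\frac1\eta.$$

By (14), the right side of (15) is thus at most $N\big[\beta+\frac m2\log(2\pi e(\beta+2)/\eta)\big]$. Each $\mathbf R_{\theta_s}\mathbf O$ is Haar distributed, so the left side has expectation $s_0\,\mathbb EJ(\mathbf O)$. The claim follows. ∎

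### E. Secrecy capacity

**Theorem 2.** *Let $1\le m_e<m_b\le n$, let $\Gamma$ and $\delta$ be as in Section III-C, and put*

$$C^*(\sigma)=\frac{m_b-m_e}2\log\frac P{\sigma^2}+\frac12\log\Gamma.$$

*Then, as $\sigma\to0$,*

$$C^*(\sigma)-\delta\le C_s(\sigma)\le C^*(\sigma)+o(1).\tag{16}$$

*The lower bound holds for every $\sigma$, with GMM generators satisfying (3). In particular, $C_s(\sigma)=C^*(\sigma)+o(1)$ when $m_e=1$ or $m_e=m_b-1$.*

*Proof.* **Converse.** Consider a sequence of codes achieving a rate $R$. We may assume $R\ge C^*(\sigma)$.

Put $\tilde{\mathbf X}=\mathbf\Phi_b\mathbf X/\sigma$, and realize Bob's scaled output as in (13). Fano's inequality gives $NR\le I(c;\mathbf Y)+o(N)$. For every $\mathbf O$ and every $k$-subset $S$, a multiple of $(\mathbf{OB})_S$ is an eavesdropper's observation. By Lemma 3,

$$I(c;(\mathbf{OB})_S)/N\to0.\tag{17}$$

At fixed $\rho$ and $\eta$, the power constraint bounds this ratio uniformly in $\mathbf O$ and $N$. Its Haar average therefore vanishes as well.

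*Step 1: the hypotheses (14) hold.* By (17) and data processing, $I(c;\mathbf Y_S)=o(N)$. Also $h(\mathbf Y_{S^c}|\mathbf Y_S,c)\ge\frac{dN}2\log(2\pi e)>0$. Hence
$$I(c;\mathbf Y)\le h(\mathbf Y)-h(\mathbf Y_S)+o(N).$$
By Han's inequality [16], the average of $h(\mathbf Y_S)$ over all $k$-subsets is at least $\frac kmh(\mathbf Y)$. Consequently
$$h(\mathbf Y)\ge\frac md\,NC^*(\sigma)-o(N).$$
So (14) holds for large $N$, with $\beta=1+\max_ig_i+\frac m{2d}|\log\Gamma|$.

*Step 2: a bound in each basis.* Let $v_i=\mathbb E|(\mathbf{OY})_i|^2/N$, and choose
$$\pi_S=\frac{\prod_{i\in S}v_i}{e_k(\mathbf v)}.$$
For each $S$,
$$h(\mathbf Y)\le h((\mathbf{OY})_S)+\frac N2\sum_{i\notin S}\log(2\pi ev_i).$$
Average this with weights $\pi_S$, and subtract (12) applied to $\mathbf{OY}$ with $t=1-2\eta$. Since $\pi_S\prod_{i\notin S}v_i=f(\mathbf v)$ for every $S$, we obtain

$$I(c;\mathbf Y)\le\frac N2\log\frac{f(\mathbf v)}{(1-2\eta)^d}+\sum_S\pi_S\Big[\Delta_S(\mathbf O)+I(c;(\mathbf{OB})_S)\Big].\tag{18}$$

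*Step 3: averaging near the identity.* The matrix $\mathbf C=\mathbb E\tilde{\mathbf X}\tilde{\mathbf X}^T/(N\rho)$ is positive semidefinite, and the power constraint gives $\sum_iC_{ii}/g_i\le1$. Thus $\mathbf C$ lies in a fixed compact set. Moreover,
$$v_i/\rho=(\mathbf{OCO}^T)_{ii}+1/\rho.$$

Given $\epsilon>0$, uniform continuity of $f$ on compact sets provides a neighborhood $\mathcal U$ of $\mathbf I$ and a number $\rho_0$ such that
$$f(\mathbf v)\le\rho^d(\Gamma+\epsilon)\qquad\text{for }\mathbf O\in\mathcal U,\ \rho\ge\rho_0.$$
Neither $\mathcal U$ nor $\rho_0$ depends on the code. Let $p>0$ be the Haar measure of $\mathcal U$.

Average (18) over $\mathcal U$. The bracketed terms are nonnegative, so their averages over $\mathcal U$ are at most $1/p$ times their Haar averages. Use $\pi_S\le1$, Lemma 5 and (17), and let $N\to\infty$:
$$R\le\frac d2\log\rho+\frac12\log\frac{\Gamma+\epsilon}{(1-2\eta)^d}+\binom mk\frac C{p\log\rho}.$$
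Letting $\rho\to\infty$, and then $\epsilon,\eta\to0$, proves the upper bound.

**Achievability.** Fix $\rho$ and a positive $\mathbf q$ with $\sum_iq_i/g_i<\rho$. In Lemma 1 use
$$\mathbf\Sigma=\mathbf E\mathbf E^T+\lambda(\mathbf I-\mathbf E\mathbf E^T),\qquad0<\lambda<1,$$
with $\mathbf E$ from Lemma 2. Let $I_b$ be the mean of (4), and let $I_e\ge0$ be the supremum over $\mathbf V$ of the mean of (5). If $I_b>I_e$, take a small $\epsilon>0$ and
$$L=\lceil2^{M(I_e+2\epsilon)}\rceil,\qquad K=\lfloor2^{M(I_b-I_e-4\epsilon)}\rfloor.$$

Each of the first two terms of (6) is bounded by an expression $\mathbb E\log(1+2^{G+1-2M\epsilon})$, where $G$ is a centered sum of $M$ i.i.d. terms. By (4) and (5), $\mathbb EG^4=O(M^2)$ uniformly in $\mathbf V$. Hence
$$\mathbb E\log(1+2^{G+1-2M\epsilon})\le\log(1+2^{1-M\epsilon})+\mathbb E(G-M\epsilon)^+\to0,$$
because $\mathbb E(G-M\epsilon)^+\le\mathbb EG^4/(M\epsilon)^3$. The third term of (6) also vanishes as $M\to\infty$.

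The expected power is strictly below $P$. By Markov's inequality, the power constraint holds with probability bounded away from zero. There are thus admissible generators with vanishing error probability that satisfy (3). It follows that $C_s\ge(I_b-I_e)/T$, which is trivial when $I_b\le I_e$.

Now use $\mathbf\Sigma\succeq\mathbf E\mathbf E^T$ to bound $I_e$, and let $\lambda\to0$ in $I_b$. Since
$$\det(\mathbf I+\bar{\mathbf Q}\mathbf E\mathbf E^T)=\det\big(\mathbf E^T(\mathbf I+\bar{\mathbf Q})\mathbf E\big),$$
Lemma 2 applied to $\mathbf I+\mathbf Q$ gives
$$C_s(\sigma)\ge\frac12\log f(1+q_1,\dots,1+q_m)-\delta\ge\frac12\log f(\mathbf q)-\delta.$$
The supremum of the right side over $\mathbf q$ is $C^*(\sigma)-\delta$. ∎

For $m_e=m_b-1$, the Cauchy–Schwarz inequality gives $\Gamma=(\sum_ig_i^{-1/2})^{-2}$. In terms of the singular values $s_i=\sqrt{g_i}$ of $\mathbf\Phi_b$,

$$C_s(\sigma)=\frac12\log\frac P{\sigma^2}-\log\sum_{i=1}^{m_b}\frac1{s_i}+o(1).\tag{19}$$

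The construction also works with any smaller number of messages. So if the generator is limited to $K_0$ symbols per channel use, meaning $K\le K_0^N$, and $m_e\in\{1,m_b-1\}$, its secrecy capacity is
$$\min\{\log K_0,\ C^*(\sigma)\}+o(1),$$
uniformly in $K_0$.

## IV. Numerical Results

We evaluate the bounds for $g_1=\dots=g_m=1$. Maclaurin's inequality gives $\Gamma=m^{-d}/\binom mk$. Write
$$C_s=\frac d2\log\frac\rho m-\Lambda.$$

The usual converse, which gives Eve $k$ of Bob's outputs, yields only $\Lambda\ge0$ in the limit. White artificial noise of variance $t\sigma^2$, as in [4], achieves
$$\frac m2\log\frac{1+\rho/m}{1+t}-\frac k2\log\frac\rho{mt}.$$
The best choice is $t=k/d$, which gives $\Lambda\le\frac m2h_2(k/m)$ in the limit.

Theorem 2 places the limit points of $\Lambda$ between $\frac12\log\binom mk$ and $\frac12\log\binom mk+\delta$. The table compares these ranges, in bits per channel use.

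| $(m_b,m_e)$ | Usual converse and optimized white noise | Theorem 2 |
|---|---|---|
| $(2,1)$ | 0 to 1.000 | 0.500 |
| $(3,1)$, $(3,2)$ | 0 to 1.377 | 0.792 |
| $(6,1)$, $(6,5)$ | 0 to 1.950 | 1.292 |
| $(4,2)$ | 0 to 2.000 | 1.292 to 1.474 |
| $(6,4)$ | 0 to 2.755 | 1.953 to 2.175 |

Both ends of the earlier range improve in every row. The last row has the antenna numbers simulated in [7], and there the uncertainty falls from 2.75 to 0.22 bits.

## V. Conclusions

We have determined the alphabet sizes for which the low-noise secrecy rate $\log K$ persists in one channel use, for almost all eavesdroppers and uniformly over all of them. With block coding, we have found the low-noise secrecy capacity, including its constant term, when Eve has one antenna or one fewer than Bob. In these cases GMM signals with space-time covariances are asymptotically optimal among all codes.

For $2\le m_e\le m_b-2$ our bounds differ by the constant $\delta$ in (8), and the exact constant term remains open.
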